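# Wishart isoperimetry and exact ranking of variables in discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two normal populations with a common unknown covariance matrix and ask when the ordering of the variables seen in the samples can be trusted. The answer rests on an exact solution of the isoperimetric problem for the Wishart distribution in Hilbert's projective metric. In every dimension, the extremal sets are given by a partial correlation, and the optimal bound is expressed through Student's distribution. It follows that the variable which appears most influential can be confirmed, and the following ranks after it, by $t$-tests with no correction for multiplicity. The error probability is controlled in finite samples, for every covariance matrix and every dimension $p<n_1+n_2-2$. The result covers the discriminant function coefficients, the population counterparts of the partial $F$-values, and forward selection. A related rule confirms the best of arbitrarily many subsets of variables. The inequality also gives closed-form tests of exact size for comparing two Sharpe ratios or two dependent correlations. Finally, we derive the local power in the large-dimensional regime.

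AMS Classification: 62H30, 62H10, 62F07, 62J15, 60E15

## 1 Introduction

Studies in genetics, finance and the social sciences often record a number of variables comparable to the number of observations. Their conclusions are frequently comparative: one variable is reported to matter more than all the others. Such a conclusion is chosen after the data have been seen, and the usual protection against this choice becomes more expensive as the dimension grows.

The question is an old one in discriminant analysis. Variables are commonly ordered by standardized coefficients, by partial $F$-values, or by their correlations with the discriminant function (Rencher, 1998). Bodnar, Mazur, Ngailo and Parolya (2017) proposed a formal test instead. Their statistic compares two coefficients and has an exact $t$-distribution with $n_1+n_2-p-1$ degrees of freedom when these are equal. Two difficulties remain. The pair has to be fixed in advance, and the coefficients depend on the units of measurement.

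The first difficulty is studied under the name of rank verification. Gutmann and Maymin (1987) treated independent location families, and Hung and Fithian (2019) treated exponential families with a Schur-concave carrier. Goldwasser et al. (2025) allowed independent normal estimates with unequal known variances. The closest result is due to Sood (2025), who showed that unadjusted two-sided tests verify the largest mean of a normal vector with any *known* covariance matrix. In discriminant analysis the covariance matrix is unknown, it enters the quantities to be ranked, and the estimates are not normal.

The second difficulty leads to nonlinear hypotheses, since unit-free measures of influence are ratios of means to standard deviations. Even for two variables this is the problem of comparing dependent correlations (Hotelling, 1940; Williams, 1959) or Sharpe ratios (Jobson and Korkie, 1981; Memmel, 2003). The standard tests of these population hypotheses are justified asymptotically.

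We resolve both difficulties by one geometric result, a counterpart for Wishart matrices of the Gaussian isoperimetric inequality of Sudakov and Tsirelson (1974) and Borell (1975). It shows that the statistic of Bodnar et al. (2017) is the most dispersed member of a large class of statistics, and this class is closed under minima and maxima. To our knowledge, no sharp isoperimetric inequality for the Wishart distribution with general degrees of freedom has been given before.

The proof uses the localization lemma of Lovász and Simonovits (1993). For two degrees of freedom the inequality reduces to the cross-ratio inequality of Lovász (1999) and Lovász and Vempala (2007). Our one-dimensional comparison is a special case of the theory of Milman (2017), and curvature bounds for Hilbert geometries were studied by Ohta (2013). The additional observation made here is that two factors of the determinant supply exactly the curvature of Student's distribution along every line.

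Section 2.1 contains the isoperimetric inequality and the resulting stochastic representation. Section 2.2 treats hypotheses suggested by the data, and Section 2.3 compares the contributions of two variables. Variables are ranked in Section 2.4 and subsets in Section 2.5. Section 3 gives the local power in large dimensions.

## 2 Finite-sample properties of the matrix of sums of squares

Consider independent samples of sizes $n_1$ and $n_2$ from $\mathcal N_p(\mu_1,\Sigma)$ and $\mathcal N_p(\mu_2,\Sigma)$, where $\Sigma$ is positive definite. Put
$$
n=n_1+n_2,\qquad \lambda=\frac1{n_1}+\frac1{n_2},\qquad \nu=n-p-1,
$$
and assume $2\le p<n-2$, so that $\nu\ge2$. Let $\delta=\mu_1-\mu_2$. The discriminant function coefficients are $a=\Sigma^{-1}\delta$. The Mahalanobis distance based on a set $I$ of variables is given by $\Delta_I^2=\delta_I^T\Sigma_{II}^{-1}\delta_I$, and we write $\Delta$ when all variables are used. Throughout, $A[v]$ stands for $v^TAv$.

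From the sample means and the pooled covariance matrix $S_{pl}$ we form
$$
b=\frac{\bar x^{(1)}-\bar x^{(2)}}{\sqrt\lambda},\qquad E=(n-2)S_{pl},\qquad M=E+bb^T,\qquad
W=\begin{pmatrix}1&b^T\\ b&M\end{pmatrix}.
$$
Thus $M$ is the total matrix of sums of squares and products. The rows of $W$ are indexed by $0,\dots,p$, with unit vectors $e_0,\dots,e_p$. For $l\in\mathbb R^p\setminus\{0\}$, the statistic of Bodnar et al. (2017) is
$$
T(l)=\frac{\sqrt\nu\,c_l}{\sqrt{1-c_l^2}},\qquad
c_l=\frac{l^TE^{-1}b}{\sqrt{E^{-1}[l]\,(1+E^{-1}[b])}} .
\tag{1}
$$
By their Theorem 2, $T(l)\sim t_\nu$ if $l^Ta=0$.

Our main result holds for a wider class of distributions. Let $\mathcal K$ be the set of positive definite matrices in an affine subspace of the symmetric $m\times m$ matrices. A probability distribution on $\mathcal K$ is *of class* $\mathcal D_\nu$, for $\nu\ge2$, if its density with respect to Lebesgue measure on that subspace is
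$$
\psi(W)=\det(W)^{\nu/2-1}e^{-\phi(W)}
\tag{2}
$$
for a convex function $\phi:\mathcal K\to\mathbb R$. For example, $\mathcal W_m(N,\Sigma)$ is of class $\mathcal D_{N-m+1}$ when $N>m$.

**Lemma 1.**

(a) *The distribution of $W$ and its conditional distribution given $M$ are of class $\mathcal D_\nu$.*

(b) *If $l^Ta\le0$, then $\mathbb P(T(l)>0\mid M)\le1/2$.*

*Proof.* The statistics $b\sim\mathcal N_p(\delta/\sqrt\lambda,\Sigma)$ and $E\sim\mathcal W_p(n-2,\Sigma)$ are independent, and $\det W=\det E$. Hence the density of $(b,M)$ is proportional to
$$
\det(W)^{\nu/2-1}\exp\Big(-\tfrac12\operatorname{tr}\Sigma^{-1}M+a^Tb/\sqrt\lambda\Big).
$$
Fixing $M$ restricts this function to a smaller affine subspace. This proves (a).

The vector $E^{-1}b$ is a positive multiple of $M^{-1}b$, so $T(l)$ has the sign of $l^TM^{-1}b$. The reflection
$$
b\mapsto b-2\,\frac{l^TM^{-1}b}{M^{-1}[l]}\,l
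$$
reverses this sign. It preserves Lebesgue measure and $\det W=\det(M)(1-M^{-1}[b])$. If $l^Ta\le0$ and $l^TM^{-1}b>0$, it does not decrease $a^Tb$. This proves (b). $\square$

Hilbert's projective distance between positive definite matrices is
$$
d(W,W')=\frac12\log\frac{\lambda_{\max}(W^{-1}W')}{\lambda_{\min}(W^{-1}W')}
=\frac12\min\Big\{\log\frac{\beta_2}{\beta_1}:\ \beta_1W\preceq W'\preceq\beta_2W,\ \beta_1>0\Big\}.
\tag{3}
$$
It is symmetric, satisfies the triangle inequality, and vanishes exactly for proportional matrices. A real function $z$ is a *contraction* if $|z(W)-z(W')|\le d(W,W')$. Suprema and infima of contractions are contractions whenever they are finite. We put $\operatorname{cor}_W(v,w)=v^TWw/\sqrt{W[v]W[w]}$.

**Lemma 2.**

(a) *Inversion preserves $d$. Passing to a principal submatrix or to a Schur complement does not increase it.*

(b) *For linearly independent $v,w$, the function $\operatorname{artanh}\operatorname{cor}_W(v,w)$ is a contraction.*

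(c) *Let $W_t=W_0+tD$ with $W_0$ positive definite, and let $\eta_1\ge\dots\ge\eta_m$ be the eigenvalues of $W_0^{-1}D$. On the interval where $W_t$ is positive definite,*
$$
d(W_s,W_t)=|y(t)-y(s)|,\qquad y(t)=\frac12\log\frac{1+t\eta_1}{1+t\eta_m}.
\tag{4}
$$

*Proof.* Inversion reverses the inequalities in (3). Restricting a quadratic form, or minimizing it over some coordinates, preserves them. This gives (a).

Part (b) is the generalized Wielandt inequality (Bauer and Householder, 1960). It follows from (3) and the identity
$$
\frac{1+\operatorname{cor}_W(v,w)}{1-\operatorname{cor}_W(v,w)}=\frac{\min_{s>0}W[sv+w/s]}{\min_{s>0}W[sv-w/s]} .
$$

For (c), the eigenvalues of $W_s^{-1}W_t$ are $(1+t\eta_k)/(1+s\eta_k)$. When $s<t$, this ratio increases with $\eta_k$. $\square$

We call $T$ a *Student statistic* if $T=\sqrt\nu\sinh z(W)$ for a contraction $z$. The minimum of finitely many Student statistics is again one. Since
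$$
W^{-1}=\begin{pmatrix}1+E^{-1}[b]&-b^TE^{-1}\\-E^{-1}b&E^{-1}\end{pmatrix},
$$
we have $c_l=\operatorname{cor}_{W^{-1}}(-e_0,(0,l^T)^T)$. By Lemma 2, $T(l)$ is a Student statistic.

### 2.1 Isoperimetric inequality and stochastic representation

Let $F$ be the distribution function of $\operatorname{arsinh}(t_0/\sqrt\nu)$, where $t_0\sim t_\nu$. Its density $F'(x)$ is proportional to $\cosh^{-\nu}x$, and is therefore symmetric and log-concave. For $A\subset\mathcal K$ and $r>0$, put $A^r=\{W\in\mathcal K:d(W,A)<r\}$.

**Theorem 1.** *Let $\mathbb P$ be of class $\mathcal D_\nu$. For every Borel set $A\subset\mathcal K$ and every $r>0$,*
$$
\mathbb P(A^r)\ \ge\ F\big(F^{-1}(\mathbb P(A))+r\big).
\tag{5}
$$
*In the two-sample model, equality holds for $A=\{T(l)\le t\}$ whenever $l^Ta=0$. For $\mathcal W_m(N,\Sigma)$, with $\nu=N-m+1$, equality holds for $A=\{\operatorname{cor}_{W^{-1}}(v,w)\le c\}$ whenever $v,w\neq0$ and $v^T\Sigma^{-1}w=0$.*

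*Proof.* We first treat a line and then reduce the general case to it.

*Step 1: the density along a line.* Take $W_t$ as in Lemma 2(c), with $\eta_1>\eta_m$. Let $\mu$ be a probability distribution on a bounded interval on which $W_t$ is positive definite. Assume that its density is $\det(W_t)^{\nu/2-1}$ times a positive log-concave function of $t$.

Put $q(t)=(1+t\eta_1)(1+t\eta_m)$. The determinant is proportional to $\prod_k(1+t\eta_k)$, and $\nu\ge2$. The density can therefore be written as $q(t)^{\nu/2-1}\omega(t)$ with $\omega$ log-concave.

Now pass to the coordinate $y$ in (4). Since $y'(t)=(\eta_1-\eta_m)/(2q(t))$, the density $f$ of $y$ satisfies
$$
f(y(t))^{-1/\nu}=C\,q(t)^{-1/2}\,\omega(t)^{-1/\nu}
$$
for a constant $C>0$. The function $\omega^{-1/\nu}$ is convex, so it has a supporting line at each interior point. Every affine function of $t$ is a linear combination of $1+t\eta_1$ and $1+t\eta_m$. After division by $q^{1/2}$, these two functions become $e^{y}$ and $e^{-y}$. Hence, for each interior point $y_0$ of the support, there is $\theta\in\mathbb R$ such that
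$$
f(y_0+u)^{-1/\nu}\ \ge\ f(y_0)^{-1/\nu}(\cosh u+\theta\sinh u)
\tag{6}
$$
whenever $f(y_0+u)>0$.

*Step 2: comparison with $F$.* Let $G$ be the distribution function of $y$, and define $x$ by $F(x)=G(y_0)$. Suppose first that $\theta\le\tanh x$. For $u\le0$,
$$
\cosh u+\theta\sinh u\ \ge\ \cosh u+\tanh x\,\sinh u=\frac{\cosh(x+u)}{\cosh x}.
$$
By (6), $f(y_0+u)/f(y_0)\le F'(x+u)/F'(x)$. Integration over $u\le0$ gives $G(y_0)/f(y_0)\le F(x)/F'(x)$, that is, $f(y_0)\ge F'(x)$. If $\theta>\tanh x$, the same argument with $u\ge0$ gives the same conclusion. Thus
$$
f\ge\Psi\circ G\quad\text{on }\mathbb R,\qquad\text{where }\Psi=F'\circ F^{-1},\quad \Psi(0)=\Psi(1)=0 .
\tag{7}
$$

The passage from (7) to arbitrary sets is standard (cf. Bobkov, 1996). Since $\Psi'=-\nu\tanh F^{-1}$, the function $\Psi$ is concave, and hence subadditive. It is also symmetric about $1/2$. For $0\le s\le s'\le1$, it follows that
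$$
\Psi(s)+\Psi(s')=\Psi(s)+\Psi(1-s')\ge\Psi(1-s'+s)=\Psi(s'-s).
$$
So the sum of $f$ over the endpoints of finitely many disjoint intervals is at least $\Psi$ of their total probability.

If $A$ is a compact subset of the $y$-axis, then $A^r$ is a finite union of intervals. The nondecreasing function $\pi(r)=\mu(A^r)$ therefore satisfies $\pi'\ge\Psi(\pi)$ almost everywhere. Equivalently, $(F^{-1}\circ\pi)'\ge1$ as long as $0<\pi<1$. Integration proves (5) for $\mu$ and compact $A$. Inner regularity extends it to Borel sets.

*Step 3: localization.* We use the following form of Lemma 2.5 of Lovász and Simonovits (1993). If $g_1,g_2$ are continuous integrable functions on $\mathbb R^L$ with positive integrals, then there are points $x_0,x_1$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that
$$
\int_0^1 g_k\big((1-t)x_0+tx_1\big)\,\ell(t)^{L-1}\,dt>0,\qquad k=1,2 .
$$

Suppose that (5) fails. Write $\mathbb P(A)=F(x)$, where $x$ is necessarily finite, and let $B=\mathcal K\setminus A^r$. For some $\varepsilon\in(0,r/3)$,
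$$
\mathbb P(B)>1-F(x+r-3\varepsilon).
$$
Let $\chi(W)=\big(\min\{1,\ k\lambda_{\min}(W)-1,\ k-\operatorname{tr}W\}\big)_+$. This function is continuous and log-concave, has compact support in $\mathcal K$, and increases to $1$ on $\mathcal K$ as $k\to\infty$. For large $k$, the functions
$$
\begin{aligned}
g_1&=\big[(1-d(\cdot,A)/\varepsilon)_+-F(x-\varepsilon)\big]\chi\psi,\\
g_2&=\big[(1-d(\cdot,B)/\varepsilon)_+-1+F(x+r-3\varepsilon)\big]\chi\psi,
\end{aligned}
$$
extended by zero to the affine subspace, are continuous and have positive integrals.

The localization lemma gives a probability distribution $\mu$ on a segment, with density proportional to $\ell^{L-1}\chi\psi$, such that
$$
\mu(A^\varepsilon)>F(x-\varepsilon),\qquad \mu(B^\varepsilon)>1-F(x+r-3\varepsilon).
\tag{8}
$$
The sets $A^\varepsilon$ and $B^\varepsilon$ both meet the segment, and their distance is at least $r-2\varepsilon>0$. Hence $\eta_1>\eta_m$ on this line. The function $\ell^{L-1}\chi e^{-\phi}$ is log-concave, so Steps 1 and 2 apply on the interval where it is positive.

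They show that the $(r-2\varepsilon)$-neighbourhood of $A^\varepsilon$ has $\mu$-measure at least $F(x+r-3\varepsilon)$. This neighbourhood is disjoint from $B^\varepsilon$, which contradicts (8). Thus (5) holds.

*Step 4: equality.* Each of the stated sets has the form $A=\{z\le x\}$, where $z$ is a contraction with distribution function $F$. For $T(l)$ this was noted above. In the Wishart case it is the classical null distribution of a sample partial correlation (Muirhead, 1982, Section 5.3). Since $A^r\subset\{z<x+r\}$, we have $\mathbb P(A^r)\le F(x+r)$. $\square$

**Corollary 1.** *Under the assumption of Theorem 1, every contraction $z$ has the stochastic representation*
$$
z(W)\ \overset{d}{=}\ \varphi\big(\operatorname{arsinh}(t_0/\sqrt\nu)\big),\qquad t_0\sim t_\nu,
$$
*where $\varphi$ is nondecreasing and 1-Lipschitz. Moreover, every Student statistic $T$ with $\mathbb P(T>0)\le1/2$ satisfies*
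$$
\mathbb P(T>t)\le\mathbb P(t_0>t)\qquad\text{for all }t\ge0 .
\tag{9}
$$

*Proof.* Let $\varphi(x)$ be the lower $F(x)$-quantile of $z$. This gives the representation. Applying (5) to $A=\{z\le\varphi(x)\}$ yields $\mathbb P(z\le\varphi(x)+r)\ge F(x+r)$, and so $\varphi(x+r)\le\varphi(x)+r$.

If $\mathbb P(z>0)\le1/2$, then $\varphi(0)\le0$. Hence $\varphi(x)\le x$ for $x\ge0$, which proves (9). $\square$

To justify a $t$ critical value for a Student statistic, it is therefore enough to study its sign. Its distribution may depend on any number of nuisance parameters.

### 2.2 Tests for hypotheses suggested by the data

Fix $\alpha\in(0,1)$ and let $r_\alpha=F^{-1}(1-\alpha/2)$. Then $\sqrt\nu\sinh r_\alpha=t_{\nu;1-\alpha/2}$ is the usual two-sided critical value.

To describe a sequence of conclusions, consider a finite rooted tree. Each node $k$ other than the root carries a statement about the parameters and a Student statistic $T_k$. We impose two conditions:

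- (A1) If the statement at $k$ is false, then $\mathbb P(T_k>0)\le1/2$.
- (A2) The statistics of two nodes with the same parent are never both positive.

A statement is *confirmed* if its statistic and those of all its ancestors other than the root exceed $t_{\nu;1-\alpha/2}$.

**Theorem 2.** *Let $\mathbb P$ be of class $\mathcal D_\nu$.*

(a) *If Borel sets $A_1,A_2,\dots$ satisfy $\mathbb P(A_k)\le\alpha/2$ and $d(A_k,A_{k'})\ge2r_\alpha$ for $k\ne k'$, then $\mathbb P(\bigcup_kA_k)\le\alpha$.*

(b) *Under (A1) and (A2), the probability that any false statement is confirmed is at most $\alpha$.*

*Proof.* Since $F$ is log-concave, the ratio $F(x)/F(x+r_\alpha)$ is nondecreasing in $x$. It equals $\alpha$ at $x=-r_\alpha$. Theorem 1 therefore gives
$$
\mathbb P(A)\le\alpha\,\mathbb P(A^{r_\alpha})\qquad\text{whenever }\mathbb P(A)\le\alpha/2 .
\tag{10}
$$
In (a), the sets $A_k^{r_\alpha}$ are disjoint, and we sum (10) over $k$.

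For (b), call a node minimal if its statement is false and those of its ancestors are true. If a false statement is confirmed, then so is a minimal one. For a minimal node $k$, let $\sqrt\nu\sinh z_k$ be the minimum of the statistics on the path from the root to $k$. Then $z_k$ is a contraction, and $k$ is confirmed on the set $A_k=\{z_k>r_\alpha\}$.

By (A1) and (9), $\mathbb P(A_k)\le\alpha/2$. Since $A_k^{r_\alpha}\subset\{z_k>0\}$, inequality (10) gives
$$
\mathbb P(A_k)\le\alpha\,\mathbb P(z_k>0).
\tag{11}
$$
The paths to two minimal nodes pass through different children of some common node. By (A2), the events $\{z_k>0\}$ are disjoint. Summing (11) completes the proof. $\square$

The number of statements does not enter the bound. The critical value in Theorem 2 cannot be lowered: if $l^Ta=0$, one of the statements $l^Ta>0$ and $l^Ta<0$ is confirmed with probability exactly $\alpha$.

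### 2.3 Test for the contributions of two variables

Let $U=\{i,j\}$, and let $R$ be a possibly empty set of other variables. Put
$$
\delta_{U\cdot R}=\delta_U-\Sigma_{UR}\Sigma_{RR}^{-1}\delta_R,\qquad
\Sigma_{U\cdot R}=\Sigma_{UU}-\Sigma_{UR}\Sigma_{RR}^{-1}\Sigma_{RU}.
$$
Let $\rho$ be the correlation coefficient of $\Sigma_{U\cdot R}$, and let $\zeta_k=(\delta_{U\cdot R})_k/\sqrt{(\Sigma_{U\cdot R})_{kk}}$ for $k\in U$. Then
$$
\zeta_k^2=\Delta_{R\cup\{k\}}^2-\Delta_R^2
\tag{12}
$$
is the gain from adding variable $k$ to $R$. It does not depend on the units of measurement. We test
$$
H_0:\ \zeta_i\le\zeta_j\qquad\text{against}\qquad H_1:\ \zeta_i>\zeta_j .
\tag{13}
$$

The sample counterparts are
$$
h=\frac1{1+E_{RR}^{-1}[b_R]},\qquad
g=\sqrt h\,(b_U-E_{UR}E_{RR}^{-1}b_R),\qquad
H=E_{UU}-E_{UR}E_{RR}^{-1}E_{RU}.
$$
Let $u_k=g_k/\sqrt{H_{kk}}$ and $\bar u=(u_i+u_j)/2$, and let $\hat\rho$ be the correlation coefficient of $H$. The test statistic is
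$$
T_{ij\cdot R}=\frac{\sqrt\nu\,(u_i-u_j)}{\sqrt{2(1-\hat\rho)+(1-\hat\rho^2)\,\bar u^2}} .
\tag{14}
$$

By the properties of a partitioned Wishart matrix (Muirhead, 1982, Theorem 3.2.10), $g$ and $H$ are independent given $(b_R,E_{RR})$, with
$$
g\sim\mathcal N_2\big(\sqrt{h/\lambda}\,\delta_{U\cdot R},\ \Sigma_{U\cdot R}\big),\qquad
H\sim\mathcal W_2(n-2-|R|,\ \Sigma_{U\cdot R}).
$$
Consequently,
$$
u_k=\frac{\sqrt{h/\lambda}\,\zeta_k+\xi_k}{s_k},\qquad k\in U.
\tag{15}
$$
Here $\xi_i,\xi_j$ are jointly standard normal with correlation $\rho$, and $s_k^2=H_{kk}/(\Sigma_{U\cdot R})_{kk}$. The three objects $h$, $(\xi_i,\xi_j)$ and $(s_i,s_j)$ are independent, and both pairs are exchangeable.

**Theorem 3.**

(a) *There is a Student statistic $\tilde T_{ij\cdot R}$ which has the same sign as $T_{ij\cdot R}$ and satisfies $|\tilde T_{ij\cdot R}|\ge|T_{ij\cdot R}|$.*

(b) *Under $H_0$, we have $\mathbb P(T_{ij\cdot R}>t)\le\mathbb P(t_0>t)$ for all $t\ge0$, where $t_0\sim t_\nu$.*

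(c) *If $|R|=p-2$, the supremum of the left side in (b) over $H_0$ equals the right side.*

*Proof.* (a) We have $W[(v_0,v)]=(v_0+b^Tv)^2+E[v]$. Set the coordinates outside $\{0\}\cup U\cup R$ to zero and minimize over those in $R$. This gives the Schur complement
$$
V[(v_0,v_U)]=(\sqrt h\,v_0+g^Tv_U)^2+H[v_U].
$$
For $\kappa>0$, let $w_\kappa=\kappa e_i-\kappa^{-1}e_j$ and $v_\kappa=\kappa e_i+\kappa^{-1}e_j$. Define
$$
z_\kappa=\sup\big\{\operatorname{artanh}\operatorname{cor}_V(w_\kappa,v):\ 0\ne v\in\operatorname{span}(e_0,v_\kappa)\big\},\qquad z=\inf_{\kappa>0}z_\kappa .
$$
By Lemma 2, $z$ is a nonnegative contraction of $W$.

The number $\cosh^2z_\kappa$ is $V[w_\kappa]$ divided by the squared $V$-distance from $w_\kappa$ to $\operatorname{span}(e_0,v_\kappa)$. This squared distance equals
$$
H[w_\kappa]-\frac{(w_\kappa^THv_\kappa)^2}{H[v_\kappa]}=\frac{4\det H}{H[v_\kappa]} .
$$
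With $\kappa^2=e^{-2s}\sqrt{H_{jj}/H_{ii}}$, we obtain
$$
\begin{aligned}
\sinh^2z_\kappa
&=\frac{(w_\kappa^THv_\kappa)^2+(g^Tw_\kappa)^2H[v_\kappa]}{4\det H}\\
&=\frac{2\sinh^22s+(\cosh2s+\hat\rho)\,(e^{-s}u_i-e^{s}u_j)^2}{2(1-\hat\rho^2)} .
\end{aligned}
\tag{16}
$$
Taking $s=0$ shows that $z=0$ when $u_i=u_j$.

The function $\operatorname{sgn}(u_i-u_j)\,z$ is also a contraction. Indeed, if the signs at $W$ and $W'$ are opposite, the segment between them contains a point $W''$ with $z(W'')=0$. Lemma 2(c) then gives
$$
z(W)+z(W')\le d(W,W'')+d(W'',W')=d(W,W').
$$
We set $\tilde T_{ij\cdot R}=\operatorname{sgn}(u_i-u_j)\sqrt\nu\sinh z$.

It remains to compare the two statistics. Put $x=\tanh s$, so that $e^{-s}u_i-e^su_j=(u_i-u_j-2\bar ux)\cosh s$. The last numerator in (16) is at least
$$
8x^2+(1+\hat\rho)(u_i-u_j-2\bar ux)^2\ \ge\ \frac{2(1+\hat\rho)(u_i-u_j)^2}{2+(1+\hat\rho)\bar u^2},
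$$
where the right side is the minimum over $x\in\mathbb R$. Dividing by $2(1-\hat\rho^2)$ gives $\nu\sinh^2z\ge T_{ij\cdot R}^2$.

(b) Under $H_0$, replacing $\zeta_i$ by $\zeta_j$ in (15) does not decrease $u_i$, and it makes $(u_i,u_j)$ exchangeable. Hence $\mathbb P(u_i>u_j)\le1/2$. The claim follows from (a) and (9).

(c) Take $\delta=0$. Represent the two adjusted variables as $v+\varepsilon w$ and $v-\varepsilon w$, where $v,w$ are uncorrelated with unit variances. In the coordinates $(v,w)$ we have $g\sim\mathcal N_2(0,I_2)$ and $H\sim\mathcal W_2(\nu+1,I_2)$, whatever $\varepsilon$ is. Put $H_{ww\cdot v}=H_{ww}-H_{vw}^2/H_{vv}$. As $\varepsilon\to0$,
$$
\frac{u_i-u_j}{2\varepsilon}\to\frac{g_w-g_vH_{vw}/H_{vv}}{\sqrt{H_{vv}}},\qquad
\frac{1-\hat\rho^2}{4\varepsilon^2}\to\frac{H_{ww\cdot v}}{H_{vv}},\qquad
\bar u^2\to\frac{g_v^2}{H_{vv}},
$$
and $\hat\rho\to1$. Therefore
$$
T_{ij\cdot R}\to\sqrt{\frac{\nu}{H_{ww\cdot v}}}\cdot\frac{g_w-g_vH_{vw}/H_{vv}}{\sqrt{1+g_v^2/H_{vv}}} .
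$$
Given $(g_v,H_{vv})$, the second factor is standard normal and independent of $H_{ww\cdot v}\sim\chi^2_\nu$. The limit thus has the $t_\nu$-distribution. $\square$

With $p=2$ and $R=\emptyset$, Theorem 3 is a statement about a normal vector $g$ and an independent Wishart matrix $H$ with $\nu+1$ degrees of freedom. It therefore applies directly to two classical problems.

- **Two Sharpe ratios.** For $N\ge4$ independent bivariate normal observations, let $u_i,u_j$ be the maximum likelihood estimates of the Sharpe ratios, $\hat\rho$ the sample correlation, and $\nu=N-2$. Then (14) is a version of the statistic of Jobson and Korkie (1981) and Memmel (2003).
- **Two correlations with a common variable.** For $N\ge5$ trivariate normal observations, condition on the common variable. Let $u_k=r_k/\sqrt{1-r_k^2}$, where $r_i,r_j$ are the two sample correlations. Let $\hat\rho$ be the sample partial correlation given the common variable, and $\nu=N-3$.

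In both problems, for $\alpha\le1/2$, the one-sided test with critical value $t_{\nu;1-\alpha}$ has size exactly $\alpha$.

### 2.4 Ranking of the variables

We consider four measures of the influence of variable $i$. Each comes with a statistic for comparing $i$ with $j$.

1. **The weighted coefficient** $w_i|a_i|$, with the statistic $T(w_ie_i-w_je_j)$. The positive weights may depend on $M$. The choice $w_i=1$ gives the coefficients themselves, and $w_i=\sqrt{M_{ii}/(n-1)}$ standardizes them by the total sample standard deviations.
2. **The loss in $\Delta^2$ when $i$ is deleted**, with the statistic $T_{ij\cdot R}$, where $R$ contains all variables except $i$ and $j$. This is the population counterpart of the partial $F$-value.
3. **The marginal separation** $|\delta_i|/\sqrt{\Sigma_{ii}}$, with the statistic $T_{ij\cdot\emptyset}$. When $\Delta>0$, it equals $\Delta$ times the absolute within-group correlation between variable $i$ and the discriminant function.
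4. **The gain (12) from adding $i$ to the set $R$ of variables already ranked**, with the statistic $T_{ij\cdot R}$. This corresponds to forward selection.

We say that $x_i$ *beats* $x_j$ if the statistic exceeds $t_{\nu;1-\alpha/2}$. A comparison involving $-x_i$ or $-x_j$ is made after changing the sign of that variable in the data.

The procedure repeats the following step while at least two variables are unranked. Look for an unranked variable $i$ and a sign $\epsilon$ such that $\epsilon x_i$ beats both $x_j$ and $-x_j$ for every other unranked $j$. If there is one, give $i$ the next rank. Otherwise stop.

**Theorem 4.** *Fix one of the four measures. For all $\mu_1,\mu_2,\Sigma$ and all $2\le p<n-2$, the following holds with probability at least $1-\alpha$: every variable that receives a rank has strictly larger influence than all other variables unranked at that step.*

*Proof.* Let the nodes of the tree be the possible sequences of signed variables. For measure 1, a node ending in $\epsilon x_i$ carries the statement that $\epsilon w_ia_i>\pm w_ja_j$ for both signs and all remaining $j$. For the other measures, it carries the statement that $\epsilon\zeta_i>\pm\zeta_j$ for both signs and all remaining $j$, with $R$ as specified above.

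Each statement implies that $i$ has the larger influence. For measure 2 this follows from (12), because deleting $j$ leaves $\Delta_R^2+\zeta_i^2$ and deleting $i$ leaves $\Delta_R^2+\zeta_j^2$.

Attach to each node the minimum of its comparison statistics, with $\tilde T_{ij\cdot R}$ in place of $T_{ij\cdot R}$. This is a Student statistic. By Theorem 3(a), every node reached by the procedure is confirmed.

If a statement is false, one of its inequalities is false. Condition (A1) then follows from Lemma 1(b), or from Theorem 3(b) with $t=0$.

A positive node statistic means that $\epsilon u_i>|u_j|$ for all remaining $j$, or that the same holds for the weighted sample coefficients. The set $R$ is the same for the pairs $(i,j)$ and $(j,i)$. Hence at most one signed variable has this property, which gives (A2).

Theorem 2(b) now applies. For measure 1 we apply it conditionally on $M$, as Lemma 1(a) permits. $\square$

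The guarantee concerns the ranks produced by this procedure. It does not cover all $p(p-1)/2$ pairwise conclusions at once, since those are not mutually exclusive.

### 2.5 Classification analysis

We next choose the variables to be used for classification. Let $\mathcal I$ be any fixed family of nonempty subsets of variables, possibly all $2^p-1$ of them. Each $I\in\mathcal I$ is judged by a criterion $ER_I(\Delta_I)$, where $ER_I$ is a known nonincreasing function.

One example is the optimal error rate $\Phi(-\Delta_I/2)$. Another, for $n_1=n_2$, is the large-dimensional approximation to the error rate of the sample rule (see Bodnar et al., 2017, Section 3.1),
$$
ER_I(\Delta_I)=\Phi\left(-\frac{\sqrt{1-c_I}\;\Delta_I^2}{2\sqrt{\Delta_I^2+4c_I}}\right),\qquad c_I=\frac{|I|}{n},
$$
which accounts for the cost of estimating more coefficients.

Put $z_I=\operatorname{arsinh}\sqrt{E_{II}^{-1}[b_I]}$. By the distribution of Hotelling's statistic,
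$$
\frac{n-|I|-1}{|I|}\sinh^2z_I\sim\mathcal F\big(|I|,\ n-|I|-1,\ \Delta_I^2/\lambda\big).
$$
The median of $z_I$ is therefore a known function $m_I(\Delta_I)$, which is continuous, strictly increasing and unbounded. Extend its inverse by setting $m_I^{-1}(x)=0$ for $x\le m_I(0)$, and define
$$
\Delta_I^\pm=m_I^{-1}(z_I\pm r),\qquad r=F^{-1}(1-\alpha/4).
$$
We declare $I$ to be the best subset if
$$
ER_I(\Delta_I^-)<ER_J(\Delta_J^+)\qquad\text{for all }J\in\mathcal I\setminus\{I\}.
\tag{17}
$$

**Theorem 5.** *For every family $\mathcal I$ and all $\mu_1,\mu_2,\Sigma$, the probability of declaring a subset which is not the unique minimizer of $ER_I(\Delta_I)$ is at most $\alpha$.*

*Proof.* The number $\tanh z_I$ is the largest value of $\operatorname{cor}_W(e_0,v)$ over nonzero $v$ in the span of $\{e_k:k\in I\}$. Hence $z_I$ is a contraction. Applying (9) to the contractions $\pm(z_I-m_I(\Delta_I))$ gives
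$$
\mathbb P(\Delta_I^->\Delta_I)\le\alpha/4,\qquad \mathbb P(\Delta_I^+<\Delta_I)\le\alpha/4 .
$$

Let $A_I$ be the event (17). If $I$ is not the unique minimizer, there is $J\ne I$ with $ER_J(\Delta_J)\le ER_I(\Delta_I)$. Then $A_I$ requires $\Delta_I^->\Delta_I$ or $\Delta_J^+<\Delta_J$. Thus $\mathbb P(A_I)\le\alpha/2$.

Next let $I\ne J$, $W\in A_I$ and $W'\in A_J$, and suppose that $d(W,W')\le2r$. Then $\Delta_I^-(W)\le\Delta_I^+(W')$ and $\Delta_J^-(W')\le\Delta_J^+(W)$. Consequently,
$$
ER_I(\Delta_I^-(W))<ER_J(\Delta_J^+(W))\le ER_J(\Delta_J^-(W'))<ER_I(\Delta_I^+(W'))\le ER_I(\Delta_I^-(W)),
$$
which is impossible. So $d(A_I,A_J)\ge2r\ge2r_\alpha$, and Theorem 2(a) applies. $\square$

The intervals in (17) have the same width whether two subsets or all subsets are searched. We do not claim that this width is optimal. In particular, it uses $n-p-1$ degrees of freedom even for small subsets.

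## 3 Ranking under large-dimensional asymptotics

We now show that the finite-sample guarantee of Theorem 3 costs nothing in the limit, and we compute the local power. Let $R$ contain all variables except $i$ and $j$, as in measure 2. All parameters may depend on $n$. We only require $\nu\to\infty$, which includes the regime $p/n\to c\in[0,1)$. No condition is placed on the eigenvalues of $\Sigma$, on the ratio $n_1/n_2$, or on the growth of $\Delta$.

**Theorem 6.** *Let $\nu\to\infty$ and let $\rho$ stay in a compact subset of $(-1,1)$. If*
$$
\frac{\sqrt\nu\,(\zeta_i-\zeta_j)}{\sqrt{2(1-\rho)(n\lambda+\Delta_R^2)+(1-\rho^2)\zeta_j^2}}\to\theta\in\mathbb R,
\tag{18}
$$
*then $T_{ij\cdot R}\xrightarrow{\mathcal D}\mathcal N(\theta,1)$.*

*Proof.* We have $h\overset d=\chi_2/(\chi_1+\chi_2)$ with independent $\chi_1\sim\chi^2_{p-2}(\Delta_R^2/\lambda)$ and $\chi_2\sim\chi^2_{\nu+2}$. The ratios of $\chi_2$ and of $\chi_1+\chi_2$ to their means tend to one in probability. Hence
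$$
\omega^2:=\frac{h\,(n\lambda+\Delta_R^2)}{\lambda\nu}\xrightarrow{\ P\ }1 .
$$
Put $\pi_k=\zeta_k/\sqrt{n\lambda+\Delta_R^2}$ and $\tau^2=2(1-\rho)+(1-\rho^2)\pi_j^2$. Then $\tau$ is of exact order $1+|\pi_j|$, and (18) states that $\sqrt\nu(\pi_i-\pi_j)/\tau\to\theta$.

Representation (15) becomes $u_k=(\omega\sqrt\nu\,\pi_k+\xi_k)/s_k$. Therefore
$$
\sqrt\nu\,(u_i-u_j)=\frac{\sqrt\nu}{s_i}\Big(\omega\sqrt\nu\,(\pi_i-\pi_j)+(\xi_i-\xi_j)-u_j(s_i-s_j)\Big).
\tag{19}
$$
Since $s_k/\sqrt\nu\to1$ in probability, we have $u_j=\pi_j+o_P(\tau)$.

It suffices to work along subsequences on which $\rho$, $1/\tau$ and $\pi_j/\tau$ converge. The central limit theorem for $H$ and the delta method show that $s_i-s_j$ is asymptotically $\mathcal N(0,1-\rho^2)$. It is independent of $\xi_i-\xi_j\sim\mathcal N(0,2(1-\rho))$. By (19),
$$
\sqrt\nu\,(u_i-u_j)/\tau\xrightarrow{\mathcal D}\mathcal N(\theta,1).
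$$
In particular, $\bar u=\pi_j+o_P(\tau)$. As $\hat\rho-\rho\to0$ in probability, the denominator of (14) equals $\tau(1+o_P(1))$. Slutsky's theorem completes the proof. $\square$

Taking $\theta=0$ shows that the test of (13) attains its nominal level asymptotically along every such sequence with $\zeta_i=\zeta_j$.

### 3.1 Comparison with a correction for multiplicity

Suppose that $x_i$ has a single close competitor $x_j$. By this we mean that (18) holds and that $x_i$ wins all its other first-step comparisons with probability tending to one. By Theorem 6, the procedure of Section 2.4 ranks $i$ first with limiting probability
$$
\Phi(\theta-z_{1-\alpha/2}),
$$
where $z_\beta$ denotes the standard normal $\beta$-quantile.

A Bonferroni correction over the $2p$ possible first-step statements would use the critical value $t_{\nu;1-\alpha/(2p)}$. Its power tends to zero for every fixed $\theta$ as $p\to\infty$. The following values come from the normal approximation with $\alpha=0.05$ and $\theta=3$.

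| Procedure | Critical value | Power |
|---|---|---|
| Theorem 4, any $p$ | 1.96 | 0.85 |
| Bonferroni, $p=100$ | 3.48 | 0.32 |
| Bonferroni, $p=1000$ | 4.06 | 0.15 |

The dimension thus enters the critical value only through the degrees of freedom $n-p-1$, as it does for a single comparison fixed in advance.

All results above rely on normality and on $p<n-2$. A different theory is to be expected when $p/n\to c>1$. In the related regression model, Lu (2026) showed that a single coefficient cannot then be estimated uniformly at the rate $n^{-1/2}$ when the covariance matrix is unknown.
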